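# The Price of Counting Overlaps in Binary Matrix Factorisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Günlük, Hauser and Kovács compute Boolean matrix factorisations under an objective $\zeta(\rho)$ which charges $\rho$ for a zero each time a rank-1 factor covers it. We ask how large the Frobenius error of a $\zeta(\rho)$-optimal factorisation can be, and whether tuning $\rho$ or raising the rank reduces it. For all $K\ge k$ we show that the worst-case ratio between the error of a $\zeta(1)$-optimal rank-$K$ factorisation and the best rank-$k$ error is $\Theta(1+k/\log(2K/k))$. The lower bound holds on a single fully observed matrix for all $\rho\in(0,1]$ at once. A constant ratio therefore requires rank exponential in $k$. For $K=k$ the ratio is exactly $k$, and independent noise of rate $O(1/k)$ can make every $\zeta(\rho)$-optimal factorisation wrong on a constant fraction of the entries.

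*Key words:* binary matrix factorisation, integer programming, rectangle covers, set intersection

## 1. Introduction.

A rank-$k$ factorisation of a binary matrix $X\in\{0,1\}^{n\times m}$ under Boolean arithmetic is a list of at most $k$ *rectangles* $R=R'\times R''\subseteq[n]\times[m]$. Let $s_{ij}$ be the number of rectangles containing the entry $(i,j)$. The Boolean product of the factors has a one exactly where $s_{ij}\ge1$. With $E$ and $\overline E$ denoting the ones and zeros of $X$, its squared Frobenius error is
$$\zeta_F=|\{(i,j)\in E: s_{ij}=0\}|+|\{(i,j)\in\overline E: s_{ij}\ge1\}|.$$
The problem $k$-BMF asks for the minimum $\mathrm{opt}_k(X)$ of $\zeta_F$. Günlük, Hauser and Kovács [10, 13] propose to minimise instead
$$\zeta(\rho)=|\{(i,j)\in E: s_{ij}=0\}|+\rho\sum_{(i,j)\in\overline E}s_{ij},$$
and use the weights $\rho=1$ and $\rho=1/k$. Each rectangle now pays for its own zeros, so the master integer program needs no variables or constraints for $\overline E$. In their experiments the model with $\rho=1$ is much faster than the exact one, and its solutions have low error under $\zeta_F$.

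The two objectives can, however, select different factorisations. Consider
$$X=\begin{bmatrix}1&0&1\\1&1&0\\0&1&1\end{bmatrix}$$
with its rows repeated $2,3,2$ times and its columns repeated $5,5,1$ times. Two rectangles reproduce the first two types of column. Extending both to the last column gives $\zeta_F=3$ and $\zeta(1)=6$. The objective $\zeta(1)$ prefers to leave that column empty and makes $4$ errors.

A user has two simple remedies. One is to try many values of $\rho$ and keep the solution with the least Frobenius error. The other is to allow $K>k$ rectangles, so that overlaps can be cut apart. In this paper we determine how much these remedies achieve in the worst case.

### 1.1. Complexity and related work.

Deciding whether $\mathrm{opt}_k(X)=0$ is NP-hard [14], while approximation schemes exist for fixed $k$ [3, 7]. Our question concerns exact minimisers of $\zeta(\rho)$ and does not depend on how they are computed. The same way of counting overlaps is used for scalability by Visscher, Forbes and Yau [16].

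The closest earlier result is in [10], where it is observed that $\zeta_F\le\zeta(1)\le k\zeta_F$. Proposition 4 of that paper gives matrices on which the two optimal *values* differ by a factor $k$. On those matrices one factorisation is optimal for both objectives, so no accuracy is lost. We know of no earlier lower bound on the Frobenius error of the *minimisers*.

Covers with bounded overlap were studied by Karchmer, Newman, Saks and Wigderson [11] and by Alon [2]. A rank argument shows that an exact cover of the set intersection matrix of Boolean rank $k$ by $K$ rectangles covers some entry $\Omega(k/\log(2K/k))$ times. Göös, Pitassi and Watson [9] prove an exponential lower bound for randomised covers with no overlap on the ones. A minimiser of $\zeta(\rho)$ may make errors and may place its overlaps away from the noise. We therefore need a bound on the *average* overlap of an *approximate* cover.

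Our tools come from the study of set disjointness [15]. We condition on a variable that makes rows and columns independent, as in Bar-Yossef et al. [4], and use a second-order entropy estimate in the spirit of Braverman and Moitra [5]. Klauck [12] compares the measures of a rectangle at different intersection sizes, with a loss exponential in the size. The junta theorem of Göös et al. [8] gives finer comparisons, but its gadgets increase the Boolean rank polynomially. Our use of hypercontractivity to discard coordinates of small influence follows a standard idea, see Dinur, Friedgut and Regev [6].

### 1.2. Our contribution.

For $K\ge k\ge1$ let
$$r(k,K)=\left\lceil \frac{k}{\lfloor\log_2(2K/k)\rfloor}\right\rceil .$$
Every $\zeta(1)$-optimal rank-$K$ factorisation has error at most $r(k,K)\,\mathrm{opt}_k(X)$. Our main result, Theorem 1, is that this is tight up to an absolute constant for all $k$ and $K$, even if $\rho\in(0,1]$ is chosen after seeing $X$. Multiplying the rank by a constant thus leaves a loss of order $k$, and squaring it leaves a loss of order $k/\log k$. The main ingredient is an inequality showing that a rectangle which favours pairs of words with one agreement over pairs with none must be proportionally heavy on pairs with many agreements.

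Section 2 proves the upper bound and finds the exact ratio for $K=k$. Section 3 establishes the inequality for rectangles, and Section 4 derives the main theorem. Section 5 shows that a loss of order $k$ also arises from independent noise on matrices of size $4k\times4k$.

## 2. Guarantees under the overlap objective.

We begin by trading rank for overlap.

**Proposition 1.** *Let $r=r(k,K)$ and $1/r\le\rho\le1$. For every $X$, possibly with missing entries, every $\zeta(\rho)$-optimal rank-$K$ factorisation satisfies $\zeta_F\le r\cdot\mathrm{opt}_k(X)$.*

*Proof.* Take a $\zeta_F$-optimal rank-$k$ factorisation, with $e_1$ uncovered ones and $e_0$ covered zeros. Divide its rectangles into $r$ groups of size at most $\lfloor\log_2(2K/k)\rfloor$. The union of a group of size $j$ is a disjoint union of at most $2^j-1$ rectangles, obtained by sorting the rows according to which members of the group they meet.

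Since $2^j-1\le j2^{j-1}\le jK/k$, we obtain a rank-$K$ factorisation with the same product and with $s\le r$. It has $\zeta(\rho)\le e_1+\rho re_0\le\rho r\,\mathrm{opt}_k(X)$. The claim follows because every factorisation satisfies $\rho\zeta_F\le\zeta(\rho)$. ∎

For $K=k$ the guarantee is $k$. We next show that this is exact, and that tuning $\rho$ improves it by at most one.

**Proposition 2.** *Let $k\ge2$ and $W\ge1$ be integers.*

*(a) There is a matrix with $\mathrm{opt}_k\le W+1$ on which every $\zeta(1)$-optimal rank-$k$ factorisation has $\zeta_F=kW$.*

*(b) There is a matrix with $\mathrm{opt}_k\le W+1$ on which, for all $\rho\in(0,1]$, every $\zeta(\rho)$-optimal rank-$k$ factorisation has $\zeta_F=(k-1)W$.*

*Proof.* In both matrices the rows form classes $Y_0,\dots,Y_k$ with $|Y_0|=W+1$. There are $kW+1$ copies of each of $k$ columns with supports $S_1,\dots,S_k$, and one last column with support $S$.

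- In (a), for $j\in[k]$ let $|Y_j|=W$ and $S_j=Y_0\cup Y_j$. Let $S=Y_1\cup\dots\cup Y_k$.
- In (b), for $j\in[k-1]$ let $|Y_j|=k(W+1)$ and $S_j=Y_0\cup Y_j$. Let $|Y_k|=(k-1)W$, $S_k=Y_1\cup\dots\cup Y_k$ and $S=S_k\setminus Y_k$.

Rectangles with row sets $S_1,\dots,S_k$ reproduce all columns but the last. Adding the last column to those that contain $Y_0$ gives $\zeta_F=W+1$. Adding it to none in (a) gives $\zeta(1)=kW$. Adding it only to the $k$-th in (b) gives $\zeta(\rho)=\rho(k-1)W$.

An incorrect column costs at least $\rho$, so an optimal factorisation reproduces some copy of each $S_j$ exactly. Call this copy column $j$ and choose one of its entries in $Y_j$. No rectangle contains two chosen entries, as $Y_j\cap S_i=\emptyset$ for $i<j$. Hence there is exactly one rectangle $R_j$ for each. Apart from $j=k$ in (b), column $j$ can lie only in $R_j$, so $R_j$ has row set $S_j$. In (b) the rectangles $R_1,\dots,R_{k-1}$ then contain $Y_0$ and avoid column $k$, so $R_k$ has row set $S_k$ as well.

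It remains to place the last column. In (a), each rectangle containing it saves $W$ and costs $W+1$, so none does. In (b), not using $R_k$ costs at least $\rho(k-1)(W+1)$, and using any rectangle in addition to $R_k$ only adds cost. ∎

These examples rely on all $k$ rectangles being forced. When $K$ is large nothing is forced, and we must control arbitrary rectangles.

## 3. An inequality for rectangles.

Below, $c$ and $C$ denote positive absolute constants whose values may change. For a random variable $h\ge0$ we write $\mathrm{Ent}(h)=\mathbb E[h\ln h]-\mathbb Eh\ln\mathbb Eh$. For a function $f$ we write $\operatorname{osc}f=\max f-\min f$.

### 3.1. One coordinate.

Let $G$ be either the complete graph on $[5]$ or the Petersen graph, whose vertices are the 2-subsets of $[5]$, adjacent when disjoint. Both are regular, connected and non-bipartite. Let $V$ be the vertex set, and call an ordered pair of adjacent vertices an *arc*. Let $\gamma_0$ be uniform on the arcs, let $\gamma_1$ be uniform on $V^2$, and put $\gamma_t=(1-t)\gamma_0+t\gamma_1$.

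A *box* is a set $U\times U'\subseteq V^2$. We define distributions $\sigma_t=(1-t)\sigma_0+t\sigma_1$ on boxes as follows.

- For the Petersen graph, $\sigma_0$ is uniform on the boxes $\{a\}\times\Gamma(a)$ and $\Gamma(a)\times\{a\}$, where $\Gamma(a)$ is the neighbourhood of $a$. The distribution $\sigma_1$ is concentrated on $V\times V$.
- For the complete graph, $\sigma_t$ is the law of $U\times U'$ when the pair of 2-subsets $(U,U')$ is drawn from the distribution $\gamma_t$ *of the Petersen graph*.

In both cases a uniform point of a $\sigma_t$-random box has law $\gamma_t$. Moreover, two arcs with a common head or a common tail lie in a common box of the support of $\sigma_0$. As $G$ is connected and non-bipartite, it follows that

(∗) any two arcs are joined by a chain of arcs in which consecutive members share a box of the support of $\sigma_0$.

For $f,g:V\to[0,\infty)$ write $fg$ for the function $(a,b)\mapsto f(a)g(b)$, and let
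$$\Delta(f,g)=\mathbb E_{\gamma_1}[fg]-\mathbb E_{\gamma_0}[fg],\qquad \Phi(f,g)=\mathbb E_{D\sim\sigma_0}\mathrm{Ent}_D(fg).$$
Here $\mathrm{Ent}_D$ refers to a uniform point of the box $D$.

**Lemma 1.** *For all $f,g:V\to[0,\infty)$,*
$$c\operatorname{osc}f\operatorname{osc}g-C\,\Phi(f,g)\le\Delta(f,g)\le\operatorname{osc}f\operatorname{osc}g.$$

*Proof.* The marginals of $\gamma_0$ are uniform, so $\Delta=-\mathbb E_{\gamma_0}[(f-\mathbb Ef)(g-\mathbb Eg)]$. This gives $|\Delta|\le\operatorname{osc}f\operatorname{osc}g$.

For the lower bound we may assume by homogeneity that $\max f=\max g=1$. Let $v=|V|$, and let $M$ and $M-u$ be the largest and smallest values of $fg$ on arcs. If $M\le1/(2v^2)$, then $\Delta\ge1/v^2-M\ge1/(2v^2)$ and we are done. So let $M>1/(2v^2)$. Since $\Delta\ge-\operatorname{osc}f\operatorname{osc}g$, it suffices to prove $\operatorname{osc}f\operatorname{osc}g\le C\Phi$.

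By (∗), some box in the support of $\sigma_0$ contains two values of $fg$ that differ by at least $u/v^2$. For $h\in[0,1]$ we have $\mathrm{Ent}(h)\ge\mathrm{Var}(h)/2$, because $(z\ln z)''\ge1$ on $(0,1]$. Hence $u^2\le C\Phi$.

We finish by showing $\operatorname{osc}f\le Cu$, the case of $g$ being symmetric. This is clear if $u\ge1/(4v^2)$. Otherwise $fg\ge1/(4v^2)$ on every arc, so $g\ge1/(4v^2)$ everywhere. Then $|f(a)-f(a')|\le4v^2u$ whenever $a$ and $a'$ have a common neighbour. Any two vertices are joined by a walk of even length at most $2v$, so $\operatorname{osc}f\le4v^3u$. ∎

### 3.2. Many coordinates.

Let $f,g:V^d\to[0,1]$, and let $F(t)=\mathbb E[f(x)g(y)]$, where the pairs $(x_\ell,y_\ell)$ are independent with law $\gamma_t$.

Suppose boxes $D_{-\ell}=(U_j\times U_j')_{j\ne\ell}$ are given. Let $f_\ell(a)$ be the average of $f(x)$ over all $x$ with $x_\ell=a$ and $x_j\in U_j$ for $j\ne\ell$. Define $g_\ell$ in the same way from the sets $U_j'$. Writing $\mathbb E_t$ for expectation over independent $\sigma_t$-random boxes, put
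$$\pi_\ell(t)=\mathbb E_t[\operatorname{osc}f_\ell\operatorname{osc}g_\ell].$$

**Lemma 2.** *(a) For $0\le t\le1/2$,*
$$F'(t)\ge c\sum_\ell\pi_\ell(t)-C\,F(t)\ln\frac1{F(t)}.$$

*(b) If $w\ge2$ and $F(0)\ge e^{-w}$, then $F(t)\ge cF(0)$ for all $0\le t\le1/w$.*

*Proof.* The product rule gives $F'(t)=\sum_\ell\mathbb E_t\Delta(f_\ell,g_\ell)$. By Lemma 1, part (a) follows once we bound $\sum_\ell\mathbb E_t\Phi(f_\ell,g_\ell)$.

Fix all $d$ boxes $D$, and let $z$ be the conditional mean of $h=f(x)g(y)$. Given $D$ the pairs $(x_\ell,y_\ell)$ are independent, and the conditional expectation of $h$ given the $\ell$-th pair is $f_\ell(x_\ell)g_\ell(y_\ell)$. Relative entropy with respect to a product measure is superadditive, and $h\le1$. Therefore
$$\sum_\ell\mathrm{Ent}_{D_\ell}(f_\ell g_\ell)\le\mathrm{Ent}(h\mid D)\le z\ln(1/z).$$
We average over $D$, using $\sigma_t\ge(1-t)\sigma_0$ on the left and concavity on the right. This yields $(1-t)\sum_\ell\mathbb E_t\Phi(f_\ell,g_\ell)\le F\ln(1/F)$, which proves (a).

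For (b), note that $F(t)\ge(1-t)^dF(0)>0$. By (a), the function $\varphi=\ln(1/F)$ satisfies $\varphi'\le C\varphi$. For $t\le1/w$ we get
$$\varphi(t)-\varphi(0)\le w(e^{C/w}-1)\le2(e^{C/2}-1).\qquad∎$$

From now on $x,y\in[5]^d$ and $\mu_t=\gamma_t^{\otimes d}$ refers to the complete graph. Thus $\mu_0$ is uniform on the pairs that agree in no coordinate. Let $\lambda_\ell$ be uniform on the pairs that agree exactly in coordinate $\ell$, and for $w\ge2$ put
$$\lambda=\frac1d\sum_\ell\lambda_\ell,\qquad \nu=\nu_w=\frac12\mu_{1/w}+\frac w2\int_0^{1/w}\mu_t\,dt .$$
A pair drawn from $\nu$ has $\Theta(d/w)$ agreements on average. For $f,g:[5]^d\to[0,1]$ let
$$\delta_\ell=\mathbb E_0\Delta(f_\ell,g_\ell)=\tfrac15\big(\mathbb E_{\lambda_\ell}[fg]-\mathbb E_{\mu_0}[fg]\big).\tag{1}$$

**Proposition 3.** *There is an absolute constant $C_0$ such that for all $d\ge1$, $w\ge2$ and $f,g:[5]^d\to[0,1]$,*
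$$\sum_{\ell:\ \delta_\ell\ge e^{-w}}\delta_\ell\le C_0\big(w\,\mathbb E_\nu[fg]+e^{-w}\big).$$

*Proof.* Denote the left side by $S$. By Lemma 1, $\pi_\ell(0)\ge\delta_\ell$.

Now $\operatorname{osc}f_\ell$ is a $[0,1]$-valued function of $(U_j)_{j\ne\ell}$, and $\operatorname{osc}g_\ell$ is a $[0,1]$-valued function of $(U'_j)_{j\ne\ell}$. The pairs $(U_j,U_j')$ follow the distribution $\gamma_t$ of the Petersen graph. So $\pi_\ell$ is itself a function of the form $F$, for the Petersen graph in $d-1$ coordinates. If $\delta_\ell\ge e^{-w}$, Lemma 2(b) gives $\pi_\ell(t)\ge c\delta_\ell$ on $[0,1/w]$.

We insert this in Lemma 2(a) for the complete graph and use $z\ln(1/z)\le wz+e^{-w}$. On $[0,1/w]$ we obtain
$$F'(t)\ge cS-C\big(wF(t)+e^{-w}\big).$$
Integrating and using $F(0)\ge0$ gives
$$\frac{cS}w\le F(1/w)+Cw\int_0^{1/w}F(t)\,dt+\frac{Ce^{-w}}w,$$
which is the claim. ∎

We also need the cruder bound
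$$\sum_\ell\delta_\ell=F'(0)\le\tfrac14.\tag{2}$$
The Markov operator of $\gamma_t$ has eigenvalues $1$ and $-(1-t)/4$. Hence $F(t)=\sum_j a_j(-(1-t)/4)^j$ with $\sum_j|a_j|\le\|f\|_2\|g\|_2\le1$, and (2) follows from $j4^{-j}\le1/4$.

## 4. The lower bound.

### 4.1. Covering the agreement matrix.

Let the rows and the columns of a matrix $Z$ carry labels from $[5]^d$, with each label used by $N$ rows and $N$ columns. An entry of $Z$ is one if its two labels agree in some coordinate. The rectangles $\{x_\ell=a\}\times\{y_\ell=a\}$ show that $Z$ has Boolean rank at most $5d$.

A distribution on pairs of labels defines one on entries, by choosing a uniform row and a uniform column with those labels. To a rectangle $R=R'\times R''$ we associate the fractions $f(x)$ and $g(y)$ of the rows labelled $x$ that lie in $R'$ and of the columns labelled $y$ that lie in $R''$. The probability of $R$ is then $\mathbb E[fg]$. We write $\delta_\ell(R)$ for the quantity (1).

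We use the following theorem of Ahlswede and Gács [1]. Let $(\xi,D)$ be a pair of finitely valued random variables whose support, viewed as a bipartite graph, is connected. Then there is $q\in(1,2)$ such that, for any number $j$ of independent copies and every function $h$,
$$\big\|\mathbb E[h(\xi_1,\dots,\xi_j)\mid D_1,\dots,D_j]\big\|_2\le\|h\|_q .$$
By (∗) this applies to a $\sigma_0$-random box $D$ and a uniform point $\xi$ in it. With the absolute constant $\beta=2/q-1>0$, it gives
$$\mathbb E\big[\mathbb E[h\mid D_1,\dots,D_j]^2\big]\le(\mathbb Eh)^{1+\beta}\qquad\text{whenever }0\le h\le1.\tag{3}$$

**Proposition 4.** *There is an absolute constant $C_1\ge2$ with the following property. Let $\kappa=K/d\ge5$, $w=C_1\ln\kappa$, $\nu=\nu_w$ and $\theta=C_1w/d$. Every list of at most $K$ rectangles with $\mu_0(s\ge1)\le1/4$ satisfies*
$$\mathbb E_{\mu_0}s+\theta\,\mathbb E_\nu s+4\lambda(s=0)\ge1-\theta.\tag{4}$$

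In particular, an exact cover of $Z$ has average overlap $\mathbb E_\nu s\ge1/\theta-1$.

*Proof.* Let $S$ be the sum of $\delta_\ell(R)$ over all pairs $(R,\ell)$ with $R$ in the list and $\delta_\ell(R)\ge e^{-w}$. Proposition 3 gives
$$S\le C_0\big(w\,\mathbb E_\nu s+Ke^{-w}\big).\tag{5}$$

**Case 1: $e^w\ge Kd$.** By (1) and (5),
$$\tfrac d5\big(\mathbb E_\lambda s-\mathbb E_{\mu_0}s\big)=\sum_{R,\ell}\delta_\ell(R)\le S+Kde^{-w}\le C_0w\,\mathbb E_\nu s+C_0+1.$$
For $C_1\ge5(C_0+1)$ this gives $\mathbb E_{\mu_0}s+\theta\,\mathbb E_\nu s\ge\mathbb E_\lambda s-\theta$. Since $\mathbb E_\lambda s\ge1-\lambda(s=0)$, inequality (4) follows.

**Case 2: $e^w<Kd$,** that is, $d>\kappa^{(C_1-1)/2}$. Suppose that (4) fails. Then $\mathbb E_{\mu_0}s<1$, $\mathbb E_\nu s<1/\theta$ and $\lambda(s\ge1)>3/4$. From (5),
$$S/d\le C_0\big(1/C_1+\kappa^{1-C_1}\big).\tag{6}$$

Let $\eta=\kappa^{-a}$ and $\tau=\kappa^{-b}$, for constants $a$ and $b\le C_1$ fixed below. We sample from $\lambda$ in stages. First choose $\ell$ uniformly and choose boxes $D_{-\ell}$ from $\sigma_0$. Then choose a uniform point in each box, a uniform value $x_\ell=y_\ell$, and an entry with these labels.

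Call $R$ *heavy* if $\mu_0(R)>\tau$. Fewer than $1/\tau$ rectangles are heavy. Given $(\ell,D_{-\ell})$, call $R$ *simple* if it is heavy, or $\max f_\ell\le\eta$, or $\max g_\ell\le\eta$. We bound separately the probabilities of being covered by a simple rectangle and by any other rectangle.

*Simple rectangles.* The *row record* of $R$ at an entry $(i,j)$ is the pair of bits indicating whether $i\in R'$ and whether $(i,j)\in R$. The *column record* is defined symmetrically. The level sets of either record are rectangles.

Draw all $d$ boxes $D$ from $\sigma_0$ and then an entry from these boxes, so that the entry has law $\mu_0$. Let $T$ consist of

- the row records of the heavy rectangles and of those with $\Pr(i\in R'\mid D)\le\eta$;
- the column records of the rectangles with $\Pr(j\in R''\mid D)\le\eta$.

A bit of mean at most $\eta$ has entropy at most $2\sqrt\eta$. As the pairs $(x_\ell,y_\ell)$ are independent given $D$, the mutual informations satisfy
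$$\sum_\ell \mathsf I(x_\ell,y_\ell;T\mid D)\le \mathsf H(T\mid D)\le 2/\tau+8K\sqrt\eta.\tag{7}$$

Define $T_\ell$ like $T$, but with the two probability conditions replaced by $\max f_\ell\le\eta$ and $\max g_\ell\le\eta$. These conditions are stronger, so $T_\ell$ is determined by $T$ and $D$.

For fixed $D_{-\ell}$, the level sets of $T_\ell$ partition the matrix into rectangles which do not depend on $D_\ell$. For such a level set, $f_\ell(x_\ell)g_\ell(y_\ell)$ is its probability given $x_\ell$, $y_\ell$ and $D_{-\ell}$. Summing $\Phi(f_\ell,g_\ell)$ over the level sets and averaging over $D_{-\ell}$ therefore gives
$$\mathsf I(x_\ell,y_\ell;T_\ell\mid D)\le \mathsf I(x_\ell,y_\ell;T\mid D).$$

The set $\mathcal U$ of entries in no simple rectangle is a union of level sets. We sum the inequality $\Delta\ge-C\Phi$ of Lemma 1 over these level sets and average over $D_{-\ell}$, obtaining
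$$\tfrac15\,\mathbb E_0\big[\lambda_\ell(\mathcal U\mid D_{-\ell})-\mu_0(\mathcal U\mid D_{-\ell})\big]\ge-C\,\mathsf I(x_\ell,y_\ell;T\mid D).$$
The set $\mathcal U$ contains every entry with $s=0$, and $\mu_0(s=0)\ge3/4$. Averaging over $\ell$ and using (7), we find that the $\lambda$-random entry lies in a simple rectangle with probability at most
$$\tfrac14+5C\Big(\frac2{\tau d}+8\kappa\sqrt\eta\Big).\tag{8}$$

*Other rectangles.* For a rectangle $R$ and a coordinate $\ell$, let $z=z(D_{-\ell})$ be the product of the averages of $f_\ell$ and $g_\ell$ over $[5]$. Its mean is $\bar z=\mu_0(R)+\delta_\ell(R)$. Given $(\ell,D_{-\ell})$, the sampled entry lies in $R$ with probability
$$\tfrac15\sum_{u\in[5]}f_\ell(u)g_\ell(u)\le5z.$$
Suppose that $R$ is not heavy. If $\delta_\ell(R)\ge\tau$, then $5\bar z\le10\,\delta_\ell(R)$. As $\tau\ge e^{-w}$, such pairs $(R,\ell)$ contribute probability at most $10S/d$ in total.

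If $\delta_\ell(R)<\tau$, then $\bar z\le2\tau$. When $R$ is not simple we have $z>\eta^2/25$. Moreover $z=\mathbb E[h\mid D_{-\ell}]$, where $h$ is the average of $f(x)g(y)$ over independent uniform $x_\ell$ and $y_\ell$. By (3), the probability given $\ell$ that $R$ is not simple and contains the entry is at most
$$125\,\eta^{-2}\,\mathbb E_0[z^2]\le125\,\eta^{-2}(2\tau)^\beta\,\bar z .$$
By (2), $\frac1d\sum_{R,\ell}\bar z\le\mathbb E_{\mu_0}s+\kappa/4\le\kappa$. These pairs therefore contribute at most $125\,\eta^{-2}(2\tau)^\beta\kappa$.

Combining these estimates with (6) and (8) gives
$$\lambda(s\ge1)\le\tfrac14+40C\kappa^{1-a/2}+125\cdot2^\beta\kappa^{1+2a-\beta b}+10C\kappa^{\,b-(C_1-1)/2}+10C_0\big(1/C_1+\kappa^{1-C_1}\big).$$
We choose $a$, then $b$, then $C_1$ so large that the right side is below $3/4$ for all $\kappa\ge5$. This contradicts $\lambda(s\ge1)>3/4$. ∎

### 4.2. Adding noise.

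We now perturb $Z$ in two ways. Turning ones into zeros according to $\nu$ makes overlaps expensive. Turning a few zeros into ones penalises factorisations that concentrate their false positives on a small set. Together these make the single all-ones rectangle cheaper under $\zeta(\rho)$ than any accurate factorisation.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $K\ge k\ge1$ there is a binary matrix $X$, without missing entries and with $\mathrm{opt}_k(X)>0$, such that for every $\rho\in(0,1]$ every $\zeta(\rho)$-optimal rank-$K$ factorisation of $X$ satisfies*
$$\zeta_F\ge c\cdot r(k,K)\cdot\mathrm{opt}_k(X).$$

*Proof.* For $k\ge5$ put $d=\lfloor k/5\rfloor$, and take $\nu$ and $\theta$ from Proposition 4. Note that $\theta=O(\log(2K/k)/k)$, so $r(k,K)=O(1+1/\theta)$.

If $k<5$ or $\theta>1/20$, then $r(k,K)$ is bounded and the identity matrix $X=I_{2K}$ suffices. To see this, assign each covered diagonal entry to one rectangle containing it. A rectangle with $j$ assigned entries covers the $j(j-1)\ge j-1$ zeros between them, and these zeros are distinct for distinct rectangles. Every rank-$K$ factorisation thus has $\zeta_F\ge K\ge\mathrm{opt}_k(X)/2$.

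Now let $\theta\le1/20$, which implies $d\ge20$. The matrix $Z$ has $M=20^dN^2$ zeros, and it has $Md/4$ entries whose labels agree exactly once. Every pair of labels satisfies $\nu(x,y)\le20^{-d}$, since $\gamma_t\le1/20$ pointwise. We obtain $X$ by flipping the entries of $Z$ independently:

- a zero is flipped with probability $8\theta$;
- a one with labels $(x,y)$ is flipped with probability $\theta\,20^d\nu(x,y)\le\theta$.

Let $N\to\infty$ with $k$ and $K$ fixed. There are only $2^{O(N)}$ unions of at most $K$ rectangles. By Hoeffding's inequality and a union bound, we can fix $X$ so that the number of ones in each such union, and the total number of flips, are within $N^{7/4}=o(M)$ of their expectations. In particular, for large $N$,
$$\mathrm{opt}_k(X)\le\|X-Z\|_F^2\le10\,\theta M.\tag{9}$$

Consider a rank-$K$ factorisation and write $\zeta(\rho)=M(u+\rho v)$, where $Mu$ is the number of uncovered ones. Counting among the entries with no agreement or exactly one agreement gives
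$$u\ge8\theta\,\mu_0(s=0)+(1-\theta)\tfrac d4\,\lambda(s=0)-o(1).$$
On the zeros of $Z$ we have $\nu\le\mu_0$. The expected number of zeros of $X$ in a rectangle $R$ is therefore at least $M\big((1-9\theta)\mu_0(R)+\theta\nu(R)\big)$, and so
$$v\ge(1-9\theta)\,\mathbb E_{\mu_0}s+\theta\,\mathbb E_\nu s-o(1).$$
The error terms do not depend on the factorisation or on $\rho$. If $\mu_0(s\ge1)\le1/4$, Proposition 4 yields
$$u+v\ge6\theta+(1-9\theta)(1-\theta)-o(1)\ge1-4\theta-o(1).\tag{10}$$

On the other hand, the all-ones rectangle leaves no one uncovered and contains at most $M(1-7\theta+o(1))$ zeros. For $\rho\le1$, an optimal factorisation therefore has
$$u+v\le u/\rho+v\le1-7\theta+o(1).$$
For large $N$ this contradicts (10). Hence every optimal factorisation has $\mu_0(s\ge1)>1/4$, and it covers at least $M\big((1-8\theta)/4-o(1)\big)\ge M/8$ zeros of $X$.

This also shows that $\mathrm{opt}_k(X)>0$, since otherwise an optimal factorisation would be exact. By (9) the ratio $\zeta_F/\mathrm{opt}_k(X)$ is at least $1/(80\theta)\ge c\cdot r(k,K)$. ∎

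**Corollary 1.** *Suppose that for every $X$ there are $\rho\in(0,1]$ and a $\zeta(\rho)$-optimal rank-$K$ factorisation with $\zeta_F\le\alpha\cdot\mathrm{opt}_k(X)$, where $K\ge k$. Then $K\ge\frac k2\,2^{ck/\alpha}$.*

## 5. Random noise.

The matrices of Theorem 1 are exponentially large, their noise is non-uniform, and the errors occupy a small fraction of the entries. For $K=k$ none of these features is necessary.

Let $n=4kL$ for an integer $L\ge1$. Let $P\in\{0,1\}^{3kL\times k}$ and $Q\in\{0,1\}^{k\times3kL}$ be independent and uniformly random. Form $A$ by placing $L$ copies of $I_k$ below $P$, and form $B$ by placing $L$ copies of $I_k$ beside $Q$. The Boolean product $Z=A\circ B$ is an $n\times n$ matrix of Boolean rank $k$. Let $X$ arise from $Z$ by flipping each entry independently with probability $p$.

**Proposition 5.** *Let $10^5/k\le p\le1/2$. With probability at least $1-2^{1-n}$, for every $\rho>0$, the product of every $\zeta(\rho)$-optimal rank-$k$ factorisation of $X$ differs from $Z$ in at least $n^2/200$ entries.*

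*Proof.* The idea is that an optimal factorisation must use thin rectangles, and that thin rectangles carry too little information to describe both $P$ and $Q$.

Given $Z$, the entries of $X$ are independent and each is zero with probability at least $p$. By the Chernoff bound, a rectangle with $|R|\ge n^2/20000$ contains fewer than $p|R|/2$ zeros with probability at most $e^{-p|R|/8}\le e^{-5n/2}$. There are at most $4^n$ rectangles, so with probability at least $1-2^{-n}$ this happens for none of them.

Comparison with the all-ones rectangle shows that an optimal factorisation has $\sum_{\overline E}s_{ij}\le n^2$. Its rectangles then have total area at most
$$\frac{2n^2}p+\frac{kn^2}{20000}\le10^{-4}kn^2.$$
By the Cauchy–Schwarz inequality, their shorter sides have total length at most $kn/100$. Let $h_2$ be the binary entropy function. Choosing the orientations, the longer sides and the shorter sides in turn, we see that there are at most
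$$2^{k}\cdot2^{kn}\cdot2^{h_2(1/100)kn}\le2^{1.1kn}$$
such lists of rectangles.

Fix one such list, with product $Z'$. Each of the $3kn/2$ bits of $(P,Q)$ appears in $L$ prescribed positions of $Z$, and these positions are disjoint. If $Z'$ differs from $Z$ in fewer than $n^2/200$ entries, then majority votes over these positions of $Z'$ recover all but $kn/25$ of the bits. This is an error fraction of at most $2/75$. For fixed $Z'$ it has probability at most
$$2^{-(1-h_2(2/75))\,3kn/2}\le2^{-1.2kn}.$$
A union bound over the lists gives failure probability at most $2^{-0.1kn}\le2^{-n}$. ∎

For comparison, take any rank-$k$ matrix $Z$ with noise of rate $p$. By the triangle inequality, a $\zeta_F$-optimal factorisation differs from $Z$ in at most $2pn^2$ entries in expectation. By Proposition 1, a $\zeta(1)$-optimal one differs in at most $(k+1)pn^2$. The Frobenius objective thus recovers almost all entries whenever $p=o(1)$, while $\zeta(1)$ does so whenever $p=o(1/k)$. Proposition 5 shows that the order $1/k$ cannot be improved, for any choice of $\rho$.

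## 6. Conclusions and further work.

We determined, up to an absolute constant, the accuracy lost by counting overlaps in binary matrix factorisation. At rank $K$ the worst-case loss against the rank-$k$ optimum is $\Theta(1+k/\log(2K/k))$. The weight $\rho=1$ attains this bound, and no choice of $\rho\in(0,1]$ improves its order. These are worst-case statements with unoptimised constants, so they are consistent with the good results reported in [10] for $k\le10$.

Our proof of Theorem 1 uses $\rho\le1$, and we have not settled whether weights growing with $k$ can help when $K>k$. It would also be interesting to know how the tolerable rate of independent noise increases with $K$.
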